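# Worst-Case Sample Sizes for Estimating Average Treatment Effects with Projected Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how large a sample the projected instrumental variable framework of Chen and Cui (2026) requires when the distribution of the instruments is unknown and unrestricted. We consider $d$ instruments with $m$ levels each, direct effects of interaction order $1\le k<d$, a bounded outcome, a known regular weighting function, and no covariates. The asymptotic variance is bounded by a constant throughout this model. Nevertheless, the worst-case sample size at which the root-$n$ rate sets in is of order $m^3$ for instrumented difference-in-differences ($d=2$). It is $\exp\{\Theta(m^k)\}$ for every fixed $d\ge3$, and it is doubly exponential in $d$ for binary instruments when $k/d$ has a limit in $(0,1)$. The last two lower bounds apply even to recovering the sign of an effect of size $1/4$, with all nuisance functions bounded almost surely. For fixed $d$, the orders of the root-$n$ thresholds do not change when every cell has positive probability. Under that assumption, we also show that the $n^{-1/4}$ requirement on nuisance estimators is necessary up to a logarithmic factor.

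**Keywords:** Average treatment effect, Circuit imbalance, Instrumented difference-in-differences, Minimax lower bound, Projection operator, Sample complexity

## 1 Introduction

### 1.1 Background

Candidate instrumental variables (IVs) often affect the outcome directly. One remedy is to restrict the form of these direct effects and use only contrasts that cancel them. Instrumented difference-in-differences (IVDID) cancels additive group and period effects (Ye et al., 2023). The G-estimators of Sun et al. (2023) cancel all interactions up to a given order.

Chen and Cui (2026) unify these methods in their projected IV (PIV) framework. The direct effects lie in a linear space $\mathcal S$, and projection onto $\mathcal S$ takes the place of conditional expectation. Their Theorems 6 and 7 give asymptotically normal estimators of the average treatment effect (ATE), provided that bounded nuisance estimators converge fast enough; a rate faster than $n^{-1/4}$ suffices. Without covariates, and with a bounded outcome, the asymptotic variance is controlled by one relevance constant, whatever $\mathcal S$ may be.

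These are pointwise asymptotic results. One would like to strengthen them to a guarantee that holds uniformly once $n$ is moderately larger than the dimension of $\mathcal S$, or at least larger than the number of instrument values. Such a guarantee holds for conditional expectations. We show how far it fails for the interaction spaces that motivate the framework.

### 1.2 Our contributions

Our contributions are threefold. First, we determine the worst-case sample size $n^*$ beyond which the ATE can be estimated uniformly at the root-$n$ rate. The model, defined in Section 2.2, has discrete instruments, no covariates, a bounded outcome, and a fixed relevance constant. In the table, $H$ is the binary entropy in bits.

| Projection | Number of cells | $n^*$ |
|---|---|---|
| Conditional expectation given $D$ strata | any | $O(D)$ |
| IVDID with $m$ groups and $m$ periods | $m^2$ | $\Theta(m^3)$ |
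| Fixed $d\ge3$, $m$ levels, order $1\le k<d$ | $m^d$ | $\exp\{\Theta(m^k)\}$ |
| $d$ binary instruments, $k/d\to\alpha\in(0,1)$ | $2^d$ | $\exp\{2^{(H(\alpha)+o(1))d}\}$ |

Second, we locate the obstruction. The last two lower bounds hold with a known propensity score and almost surely bounded nuisance functions. The projection of a known function onto a known space then cannot be learned by any method.

Third, for fixed $d$ and designs with full support, we find the minimax error up to a factor $\log^2m$ over explicit ranges of $n$. When the projections are bounded, the product of nuisance errors in Chen and Cui (2026) is unavoidable up to this factor.

The paper proceeds as follows. Section 2 sets up the model, and Sections 3 and 4 give upper and lower bounds. Section 5 derives the thresholds. Section 6 discusses related work, and Section 7 concludes. All proofs are in the Appendix.

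### 1.3 Notation

The instrument $Z$ takes values in a finite set $\mathcal Z$ of cells, and its law $p$ is called the design. The treatment $A$ is binary, $Y(a)\in[0,1]$, $Y=Y(A)$, and $\psi=\mathbb E[Y(1)-Y(0)]$. We observe $n$ independent copies of $(Z,A,Y)$ and write $\mathbb E_n$ and $\|\cdot\|_n$ for the sample mean and sample $L_2$ norm.

Let $\mathcal S\subsetneq\mathbb R^{\mathcal Z}$ be a space of dimension $D$ that contains the constants, and let $\mathbb S[f]$ be the population least squares projection of $f$ onto $\mathcal S$. For $\mathcal Z=\{0,\dots,m-1\}^d$ and $1\le k<d$, let $\mathcal S(m,d,k)$ be the span of the functions of $k$ coordinates. This is the space $\mathcal S_\gamma$ of Chen and Cui (2026) with $\gamma=d-k$. For fixed $d$, it has $D\asymp m^k$.

We write $\langle b,f\rangle=\sum_zb(z)f(z)$ and $\|b\|_1=\sum_z|b(z)|$. The norm $\|f\|_\infty$ is a maximum over all cells, including those of probability zero. Unless stated otherwise, the positive constants $c,C$ depend only on $d$ and on the constant $\epsilon_0$ below.

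## 2 Minimax framework

### 2.1 Toy example

Let $d=3$, $k=1$ and $m=L+2$. An additive function $s$ satisfies
$$s(i+1,i,i)-s(i,i,0)-s(i,0,i)=s(i+1,0,0)-2s(i,0,0).$$
Telescoping gives
$$\sum_{i=1}^L2^{L-i}\{s(i+1,i,i)-s(i,i,0)-s(i,0,i)\}+2^Ls(1,0,0)-s(L+1,0,0)=0.\tag{2.1}$$
Let $b$ be the vector of coefficients, so that $\|b\|_1=2^m-2$. Up to scale, $b$ is the only vector on these cells whose one-way margins vanish.

Take $p=|b|/\|b\|_1$ and $\pi=\operatorname{sgn}b$. Then $\mathbb S[\pi]=0$, so $\pi$ loses none of its variation to the projection. However, the cell $(L+1,0,0)$ has probability $1/(2^m-2)$. Until that cell is observed, $\pi$ coincides on the sample with an additive function, and hence with a possible direct effect.

### 2.2 The model and the minimax error

Without covariates, $Z$ is an $\mathcal S$-PIV if $\mathbb E[Y(0)\mid Z]\in\mathcal S$ almost surely and
$$\operatorname{Cov}\{A(f-\mathbb S[f])(Z),\,Y(1)-Y(0)\}=0\quad\text{for every }f\in\mathbb R^{\mathcal Z}.$$
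Fix $\epsilon_0\in(0,1/24]$. For $\pi:\mathcal Z\to[-1,1]$, put $r=\pi-\mathbb S[\pi]$ and $\kappa=\mathbb E[r(Z)A]$. The function $\pi$ is a projected regular weighting function (PRWF) if $|\kappa|\ge\epsilon_0$. These are Definitions 2.4 and 2.2 of Chen and Cui (2026).

**Definition 2.1 (Models).** Let $\mathcal P(\pi)$ contain all laws under which $Z$ is an $\mathcal S$-PIV and $\pi$ is a PRWF. For $B\in[3,\infty]$, let $\mathcal P^+(\pi,B)$ contain those for which every cell has positive probability and $\|r\|_\infty\le B$.

The PIV conditions give $\mathbb E[(f-\mathbb S[f])(Y-\psi A)]=0$ for every $f$. Therefore, for some $s^o\in\mathcal S$,
$$Y=\psi A+s^o(Z)+\varepsilon,\qquad \mathbb E[\varepsilon\mid Z]=0,\qquad \mathbb E[\varepsilon^2\mid Z]\le1.\tag{2.2}$$
The influence function in Theorem 4 of Chen and Cui (2026) reduces to $r\varepsilon/\kappa$. Its variance is at most $\epsilon_0^{-2}$ throughout $\mathcal P(\pi)$.

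**Definition 2.2 (Minimax error and threshold).** Let $R_n$ be the infimum of all $x\ge0$ such that, for every $\pi$, some estimator depending on $\pi$ satisfies $\Pr(|\hat\psi-\psi|>x)\le1/4$ throughout $\mathcal P(\pi)$. Define $R_n^+(B)$ in the same way from $\mathcal P^+(\pi,B)$. Set
$$n^*=\sup\{n:R_n>6/(\epsilon_0\sqrt n)\},\qquad n_+^*=\sup\{n:R_n^+(\infty)>6/(\epsilon_0\sqrt n)\},$$
with $\sup\emptyset=0$.

Clearly $R_n^+(B)\le R_n$ and $n_+^*\le n^*$.

### 2.3 Circuit imbalance

**Definition 2.3 (Circuits).** A *contrast* is a vector $b$ with $\langle b,s\rangle=0$ for all $s\in\mathcal S$. A *circuit* is a nonzero contrast whose support is minimal under inclusion. Define
$$\chi(\mathcal S)=\max\{\|b\|_1/|b(z)|:\ b\text{ is a circuit},\ b(z)\ne0\}.$$

This is an $\ell_1$ version of the circuit imbalance used in linear programming (Ekbatani et al., 2021). Contrasts sum to zero, so $\chi\ge2$. If $\mathcal S$ consists of the functions that are constant on strata, each circuit is a difference of two cells, and $\chi=2$.

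**Proposition 1.** For every design and every $f\in\mathbb R^{\mathcal Z}$, some version $s\in\mathcal S$ of $\mathbb S[f]$ satisfies $\|f-s\|_\infty\le\chi(\mathcal S)\|f\|_\infty$.

Proposition 1 is essentially classical; see Ben-Tal and Teboulle (1990). Write $\chi(m,d,k)$ for $\chi(\mathcal S(m,d,k))$.

**Proposition 2 (Size of the imbalance).**

(a) $\chi(m,2,1)=2m$.

(b) For fixed $d\ge3$ and large $m$, $cm^k\le\log\chi(m,d,k)\le Cm^k$.

(c) For $d\ge6$ and $1\le k\le d-3$,
$$\frac1{2d^4}\binom{d-4}{k-1}-2\le\log_2\chi(2,d,k)\le d^2\binom dk.$$

## 3 Upper bounds

**Theorem 1 (Upper bounds).** For every $\mathcal Z$ and $\mathcal S$, the following hold with $C$ depending only on $\epsilon_0$.

(a) If $n\ge C\chi(\mathcal S)^2D$, then $R_n\le6/(\epsilon_0\sqrt n)$.

(b) For all $n$ and $B$,
$$R_n^+(B)\le C\left[\frac1{\sqrt n}+\min\left\{\frac{BD}n,\sqrt{\frac Dn}\right\}\right].$$

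Part (a) is attained by two-stage least squares with instrument $\pi$ and controls $\mathcal S$. For a conditional expectation, it needs only $n\ge CD$. Part (b) uses the fact that full support forces $\|s^o\|_\infty\le2$, which constrains the direct effects on unobserved cells.

## 4 Lower bounds

In all our lower bounds, the outcome is binary, the treatment effect is mean independent of $(A,Z)$, and $\mathbb E[A\mid Z]=1/2+\pi(Z)/4$. The propensity score is thus known to the analyst, so adaptive choices of the weighting function are covered as well.

### 4.1 Unrestricted designs

**Theorem 2 (Failure of sign recovery).** Let $\mathcal S=\mathcal S(m,d,k)$. Put $\chi'=\chi(\lfloor m/3\rfloor,d,k)$ if $m\ge6$, and $\chi'=\chi(2,d-2,k-1)$ if $m=2$ and $2\le k\le d-2$. In either case, there are a function $\pi$ and two laws in $\mathcal P(\pi)$, with ATEs $1/4$ and $-1/4$, such that the following hold for all $n\le\chi'$.

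(a) The two laws of the sample are within total variation distance $2/5$. Hence $R_n\ge1/4$.

(b) Under both laws, $\mathbb S[\pi]$, $\mathbb S[A]$ and $\mathbb S[Y]$ are bounded by $3$ almost surely.

(c) Every estimator of $\mathbb S[\pi]$ has $L_2$ error above $1/10$, with probability at least $3/10$, under one of the two laws.

For example, take three instruments with 120 levels each and additive direct effects, so that $D=358$. By (2.1), $\chi'\ge2^{40}-2$. Even $10^{12}$ observations do not reliably determine the sign of the effect.

**Remark 4.1.** Theorem 2 does not contradict Theorem 6 of Chen and Cui (2026), which fixes the law and lets $n\to\infty$. Our two laws meet all of its conditions on the population. Part (c) shows that its condition on the nuisance estimators cannot take effect while $n\le\chi'$.

### 4.2 Designs with full support

The laws in Theorem 2 have empty cells. By Theorem 1(b), excluding empty cells restores uniform consistency as soon as $n/D\to\infty$. It does not restore the root-$n$ rate.

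**Theorem 3 (Minimax error under full support).** Fix $d\ge2$, and let $\mathcal S=\mathcal S(m,d,k)$ with $m$ sufficiently large. Let $B\in[3,\infty]$ and $n\ge m^k$. Suppose that $n\le\exp(cm^k)$ if $d\ge3$, and that $n\le cm^2\min(m,B)/\log^2m$ if $d=2$. Then
$$R_n^+(B)\ge c\left[\frac1{\sqrt n}+\min\left\{\frac{BD}{n\log^2m},\ \frac1{\log m}\sqrt{\frac Dn}\right\}\right].$$
The laws used in the proof also satisfy $\|\mathbb S[A]\|_\infty\le B$ and $\|\mathbb S[Y]\|_\infty\le B$.

On these ranges, Theorems 1(b) and 3 agree up to a factor $\log^2m$. Two cases deserve mention.

Suppose first that all projections are bounded by a constant. Constrained least squares then learns them at the rate $\sqrt{D/n}$, and the product of two such errors is $D/n$. Theorem 3 rules out root-$n$ estimation once $\sqrt{D/n}\gg n^{-1/4}\log m$. In contrast, Theorem 1(a) imposes no such requirement on a conditional expectation.

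Suppose next that $B=\infty$ and $d\ge3$. The minimax error is then $\sqrt{D/n}$, up to a factor $\log m$, over an exponentially long range of $n$. On this range, debiasing improves on the rate of the nuisance fit by at most that factor.

## 5 Application to IVDID and invalid IV

### 5.1 IVDID

With $m$ groups and $m$ periods, the direct effects lie in $\mathcal S(m,2,1)$, which has dimension $2m-1$.

**Theorem 4 (Cubic threshold).** Let $\mathcal S=\mathcal S(m,2,1)$ with $m$ sufficiently large.

(a) If $n\ge m^3/\log^2m$, then $R_n^+(\infty)\ge c\,n^{-1/2}\exp(c\sqrt{m^3/n})$.

(b) If $n\le cm^3/\log^2m$, then $R_n\ge1/4$.

(c) $cm^3\le n_+^*\le n^*\le Cm^3$.

The worst design therefore requires order $m$ observations per cell on average.

### 5.2 Three or more instruments

**Corollary 5.1.**

(a) For fixed $d\ge3$, $1\le k<d$ and large $m$,
$$cm^k\le\log n_+^*\le\log n^*\le Cm^k.$$

(b) If $m=2$, $\binom dk\ge d^{11}$, and $d$ exceeds a constant depending on $\epsilon_0$, then
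$$d^{-10}\binom dk\le\log_2n^*\le3d^2\binom dk.$$
In particular, $\log_2\log_2n^*=(H(\alpha)+o(1))d$ when $k/d\to\alpha\in(0,1)$.

The upper bounds follow from Theorem 1(a) and Proposition 2. The lower bound in (a) is Theorem 3 with $B=\infty$ and $n=\lfloor\exp(cm^k)\rfloor$. The lower bound in (b) follows from Theorem 2, Proposition 2(c), and $\binom{d-6}{k-2}\ge48d^{-6}\binom dk$.

**Remark 5.1.** The cube $[0,1]^d$ contains a grid with $m$ levels for every $m$. Thus, if arbitrary designs on $[0,1]^d$ are allowed, Theorem 2 applies at every sample size whenever $1\le k<d$.

## 6 Connections to existing literature

### 6.1 Statistical lower bounds

Rare events have long been known to prevent uniform inference (Bahadur and Savage, 1956). Graham and Rotnitzky (2026) prove impossibility results for locally uniform inference on functionals of ill-posed inverse problems. Our tables are finite and our asymptotic variances are uniformly bounded. Uniform root-$n$ estimation is therefore eventually possible, and the question is when.

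The closest threshold result we know is due to Weinberger (2026). It concerns prediction in known subspaces of degree-$k$ polynomials under the uniform design on the Boolean cube, and its threshold is singly exponential in $k$. We study one well-identified coefficient under an arbitrary design.

Zeng et al. (2024) treat ATE estimation with many strata, where the nuisances are conditional means and the sample size needed is polynomial in the number of strata. Balakrishnan et al. (2023) prove that product-type remainders are unavoidable when the nuisances have no known structure. In Theorem 3, they lie in a known linear space.

Cattaneo et al. (2018) obtain root-$n$ inference with many controls, assuming that enough variation remains after the controls are projected out in the sample. Our results quantify the gap between that assumption and population relevance.

### 6.2 Sources of the constructions

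Large circuits are not new in themselves. Related constructions include ill-conditioned Boolean matrices (Alon and Vũ, 1997), exact threshold functions (Babai et al., 2010), and contingency tables (Sullivant, 2005; De Loera and Onn, 2006).

Lemma A.2 adapts the method of Newman (2019), who combines repeated doubling with a local lemma relabelling to build small complexes with large torsion. The hidden swaps in our ladders follow the reduction from parity to connectivity used by Dürr et al. (2006).

## 7 Discussion

We have shown that population relevance controls the asymptotic variance of a PIV estimator but does not control the sample size needed to attain it. Our lower bounds are worst-case statements over the weighting function and the design. The hard designs contain very rare cells, and the results make no claim about nearly balanced tables.

Three questions remain open here: the logarithmic gap between Theorems 1(b) and 3, the constants in the exponents of Corollary 5.1, and the threshold for a growing number of binary instruments under full support.

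# Appendix

## A Auxiliary constructions

We use four elementary facts.

- **(F1)** A function on a set of cells extends to an element of $\mathcal S$ if and only if it is orthogonal to every contrast supported in that set.
- **(F2)** For $f\in\mathbb R^{\mathcal Z}$, an element $s\in\mathcal S$ is a version of $\mathbb S[f]$ if and only if $p\,(f-s)$ is a contrast.
- **(F3)** If $b$ is a nonzero contrast supported in $\operatorname{supp}p$, then $\mathbb E[r^2]\ge\langle b,\pi\rangle^2/\sum_z\{b(z)^2/p(z)\}$. This is the Cauchy–Schwarz inequality applied to $\langle b,\pi\rangle=\langle b,r\rangle$.
- **(F4)** If two mixtures of sample laws have ATEs $\beta$ and $-\beta$ and total variation distance below $1/2$, then the minimax error is at least $|\beta|$. This is Le Cam's method.

### A.1 Four lemmas

**Lemma A.1 (Causal laws).** Let $\pi,y:\mathcal Z\to[-1,1]$ and $|\beta|\le1/4$. Let $p$ be a design under which $\mathbb E[r^2]\ge1/6$ and $y-\beta\pi\in\mathcal S$ almost surely. Then $\mathcal P(\pi)$ contains a law with design $p$ and ATE $\beta$ under which, given $Z$, the variables $A$ and $Y$ are independent Bernoulli with means $1/2+\pi/4$ and $1/2+y/4$.

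A *network* is an oriented simple graph with degrees between 1 and 4. Each edge $e=(u,v)$ has a gain $g_e\in\{1,2\}$ and defines the linear form $\ell_e(\phi)=\phi_v-g_e\phi_u$ on vertex potentials $\phi$. Each vertex $v$ may also carry one half-edge, which is either a *source*, with $\ell_e(\phi)=\phi_v$, or a *sink*, with $\ell_e(\phi)=-\phi_v$. Half-edges count as edges. A *flow* is a vector $j$ with $\sum_ej_e\ell_e=0$.

**Lemma A.2 (Embedding).** Fix $d\ge2$, and let $\mathcal S=\mathcal S(m,d,k)$ with $m$ large. There is a constant $c_0\in(0,1]$ with the following property. Consider a network with at most $c_0m^k$ edges, with no gain equal to 2 if $d=2$. Then there are vectors $b_e$ with disjoint supports $H_e$ such that:

(i) $\sum_ej_eb_e$ is a contrast for every flow $j$.

(ii) If $\langle b_e,f\rangle=\ell_e(\phi)$ for all $e$, then some $s\in\mathcal S$ equals $f$ on $\bigcup_eH_e$ and satisfies $\|s\|_\infty\le C(\|\phi\|_\infty+\|f\|_\infty)$.

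(iii) For a half-edge, $b_e$ has a single nonzero entry, equal to $\pm1$. For any other edge, $\|b_e\|_1\in[1,C]$ depends only on the gain.

Write $w_e=\|b_e\|_1$. We lift a function $f$ on edges to the function that equals $f_e\operatorname{sgn}b_e$ on $H_e$ and zero elsewhere, and keep the same symbol. We lift a probability vector $\mu$ on edges to the design $p=\sum_e\mu_e|b_e|/w_e$. Then
$$\langle b_e,f\rangle=w_ef_e,\qquad p\,f=\sum_e(\mu_ef_e/w_e)\,b_e.\tag{A.1}$$

**Lemma A.3 (Filling empty cells).** Let $\rho\in\mathcal S$ be a version of $\mathbb S[\pi]$ under $p$. There are strictly positive designs $p_\tau\to p$ whose residuals $r_\tau$ satisfy $\|r_\tau\|_\infty\le\|\pi-\rho\|_\infty+1$ and $\liminf\mathbb E_{p_\tau}[r_\tau^2]\ge\mathbb E_p[r^2]$.

**Lemma A.4 (Separated sets).** Let $d'\ge2$ and $0\le k'\le d'$. A set of size $d'$ has distinct $k'$-subsets $F_1,\dots,F_L$, with $L\ge\binom{d'}{k'}/(2d'^4)$, such that no $F_i\cup F_{i+1}$ contains a third member of the sequence.

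### A.2 The ladder network

Fix $d$, let $m$ be large, and let $n\ge m^k$ and $1\le t\le\lceil\log_4m^k\rceil$. Put $T=2t+1$, and let $K$ be the largest power of two with $KT\le c_0m^k/20$. Let $1\le L\le c_0m^k/4$. Set $g=1$ if $d=2$ and $g=2$ otherwise. The network has three parts.

- The *chain* is a source followed by a path of $L-1$ edges of gain $g$. All other full edges have gain 1, and we write $w$ for their common value of $w_e$.
- The *tree* is a complete binary tree, rooted at the end of the chain and directed toward its $K$ leaves.
- For $i\le K$, *ladder* $i$ has vertices $(i,l,h)$ with $0\le l\le T$ and $h\in\{0,1\}$. Its *layer* $l$ consists of the four edges from $(i,l-1,\cdot)$ to $(i,l,\cdot)$. The vertex $(i,0,0)$ is the $i$th leaf, and $(i,T,0)$ carries a sink.

There are at most $L+5KT\le c_0m^k/2$ edges, so Lemma A.2 applies.

Edges outside the layers are called *fixed* and are always open. A bit $\omega_{il}$ opens the two edges $(i,l-1,h)\to(i,l,h\oplus\omega_{il})$ of its layer. The open edges of each ladder form two disjoint *tracks*. When the bits of a ladder have even parity, its *live* track joins the leaf to the sink, and its other track is *dead*.

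For even parities, define a flow $j$ as follows. It equals $g^{L-l}$ on the $l$th chain edge, counting the source first, and $2^{-l}$ on tree edges at depth $l$. It equals $1/K$ on live tracks and sinks, and zero elsewhere. Put
$$M=\sum_{e\text{ fixed}}w_ej_e,\qquad Q=\frac{8w^2nT}K\asymp\frac{nT^2}{m^k}.$$

At $L=1$ we have $M\le C\log m$, and increasing $L$ by one multiplies $M$ by at most $C$. The largest value $M_{\max}$ is at least $cm$ if $d=2$, and at least $\exp(cm^k)$ otherwise. Hence
$$\log m\lesssim M_0\le M_{\max}\quad\Longrightarrow\quad M_0\le M\le CM_0\ \text{ for some }L.\tag{A.2}$$

**Lemma A.5 (Ladder bound).** There is a constant $C_1$ such that, if $M\ge\max\{\sqrt Q,\,C_1Q/B\}$, then
$$R_n^+(B)\ge\frac cM\min\left\{1,\frac{2^t}{\sqrt K}\right\}.$$

## B Proof of Propositions

### B.1 Proof of Proposition 1

Suppose first that $p>0$. By Cramer's rule and the Cauchy–Binet formula, $\mathbb S[f]$ is a convex combination of the interpolants $s_J$ of $f$. Here $J$ ranges over the sets of $D$ cells on which interpolation from $\mathcal S$ is unique (Ben-Tal and Teboulle, 1990).

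For $z\notin J$, the set $J\cup\{z\}$ supports a circuit $b$ with $b(z)\ne0$. Then
$$b(z)(f-s_J)(z)=\langle b,f-s_J\rangle=\langle b,f\rangle,$$
so $\|f-s_J\|_\infty\le\chi\|f\|_\infty$. For a general design, take a limit point of the projections under positive designs tending to $p$. ∎

### B.2 Proof of Proposition 2

*Part (a).* Contrasts are matrices with zero row and column sums. Up to scale, the circuits are alternating signs on cycles of the complete bipartite graph $K_{m,m}$. The longest cycle has length $2m$.

*Upper bounds in (b) and (c).* The indicators $I\{z_i=x_i\text{ whenever }x_i\ne0\}$, where $x$ has at most $k$ nonzero entries, form a basis of $\mathcal S$. At most $2^d$ of them are nonzero at any cell. A circuit has at most $D+1$ cells. By Cramer's rule, it is proportional to a vector of integer minors of the basis matrix, each of order at most $D$. Hadamard's inequality gives $\chi\le(D+1)2^{dD/2}$, which proves the upper bound in (b).

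For $m=2$, the contrasts have a basis of $D'=2^d-D$ Walsh functions, with entries $\pm1$. A vector of minimal support in their span is proportional to a vector of $D'\times D'$ minors. Thus also $\chi\le2^d2^{dD'/2}$. Since $\min(D,D')\le d\binom dk$, the upper bound in (c) follows.

*Lower bound in (b).* Embed a network consisting of a source, a path of $L\asymp m^k$ edges of gain 2, and a sink. Its flows are the multiples of one flow $j$, which equals $2^L$ at the source and $1$ at the sink.

Let $b$ be a contrast supported in $\bigcup_eH_e$. Lemma A.2(ii) with $\phi=0$ shows that $b=\sum_ej'_eb_e$ for some $j'$. The same property with arbitrary $\phi$ shows that $j'$ is a flow. Hence $\sum_ej_eb_e$ is a circuit, and $\chi\ge2^L$.

*Lower bound in (c).* Identify cells with subsets of the $d$ coordinates, so that $\mathcal S$ consists of the multilinear polynomials of degree at most $k$. Apply Lemma A.4 with $d'=d-4$ and $k'=k-1$. We may assume $L\ge2$.

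Call the remaining coordinates $a_0,a_0',a_1,a_1'$, and mark the $k$-sets
$$x_i=F_i\cup\{a_{i\bmod2}\},\qquad x_i'=F_i\cup\{a'_{i\bmod2}\}.$$
For $i<L$, each of the cells $x_i\cup x_i'\cup x_{i+1}$ and $x_i\cup x_i'\cup x_{i+1}'$ contains exactly the three marked sets displayed. Let $J$ consist of these cells, the cell $x_1'$, and all unmarked sets of size at most $k$.

A polynomial $s\in\mathcal S$ vanishes on $J$ if and only if it is a combination of the marked monomials and
$$s(x_1')=0,\qquad s(x_{i+1})=s(x_{i+1}')=-s(x_i)-s(x_i')\quad(i<L).$$
These polynomials form a line, on which $s(x_1)$ is free and $s(x_L)=-(-2)^{L-2}s(x_1)$. Therefore $J\cup\{x_1,x_L\}$ supports a contrast, and hence a circuit $b$, with $b(x_L)\ne0$. Pairing $b$ with such a polynomial gives $|b(x_1)|=2^{L-2}|b(x_L)|$. ∎

## C Proof of Theorems

### C.1 Proof of Theorem 1

Let $\mathcal F=\{\beta A+s(Z):|\beta|\le1,\ s\in\mathcal S,\ \|s\|_\infty\le1\}$, and put
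$$G=\sup_{f\in\mathcal F}|(\mathbb E_n-\mathbb E)[rf]|.$$
For $u\le2$, the class has a $u$-net of size $(6/u)^{D+1}$ in the supremum norm. Since $\mathbb E[r^2]\le1$, symmetrization and Dudley's entropy bound give $\mathbb E[G]\le C\sqrt{D/n}$.

*Part (a).* Let $\hat r$ be the sample least squares residual of $\pi$ on $\mathcal S$. Set $\hat\psi=\mathbb E_n[\hat rY]/\mathbb E_n[\hat rA]$, with an arbitrary value if the denominator vanishes.

Apply Proposition 1 to the empirical design and the cell means of $A$. The sample projection of $A$ then has a version $\hat\delta$ with $\|\hat\delta\|_\infty\le2\chi$. The normal equations give $\mathbb E_n[\hat rA]=\mathbb E_n[r(A-\hat\delta)]$, while $\mathbb E[r(A-s)]=\kappa$ for every $s\in\mathcal S$. Hence
$$|\mathbb E_n[\hat rA]-\kappa|\le2\chi G.$$
If $n\ge C\chi^2D$, this is at most $\epsilon_0/2$ with probability at least $7/8$.

By (2.2), $\hat\psi-\psi=\mathbb E_n[\hat r\varepsilon]/\mathbb E_n[\hat rA]$. Given the instruments, the numerator has mean zero and variance at most $\|\hat r\|_n^2/n\le1/n$. It is therefore at most $\sqrt{8/n}$ in absolute value with probability at least $7/8$. Since $2\sqrt8<6$, part (a) follows.

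*Part (b), first estimator.* Under full support, $\|s^o\|_\infty\le2$. Let $\Pi$ be the sample projection onto $\mathcal S+\mathbb R\pi$. Let $(\tilde\psi,\tilde s)$ minimize $\|\Pi(Y-\beta A-s)\|_n$ over $|\beta|\le1$ and $s\in\mathcal S$ with $\|s\|_\infty\le2$.

The function $f=(\tilde\psi-\psi)A+\tilde s-s^o$ lies in $4\mathcal F$ and satisfies $\|\Pi f\|_n\le2\|\Pi\varepsilon\|_n$. Because $r\in\mathcal S+\mathbb R\pi$,
$$|\kappa|\,|\tilde\psi-\psi|\le4G+2\|r\|_n\|\Pi\varepsilon\|_n.$$
Also, $\mathbb E\|\Pi\varepsilon\|_n^2\le(D+1)/n$. Hence $\mathbb E|\tilde\psi-\psi|\le C\sqrt{D/n}$. This proves (b) unless $B\sqrt{D/n}$ is below a small constant, which we now assume.

*Part (b), second estimator.* We use a standard result (Koltchinskii, 2006). Consider least squares over a closed convex subset of a $D$-dimensional function space, with the functions and the response bounded by $B'$. The expected squared $L_2$ distance between the sample and population minimizers is at most $CB'^2D/n$.

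Split the sample into three nearly equal parts, and compute $\tilde\psi$ on the first. On the second, regress $\pi$ on $\{s\in\mathcal S:\|s\|_\infty\le B+1\}$ to obtain $\hat\rho$. Also regress $Y-\tilde\psi A$ on $\{s\in\mathcal S:\|s\|_\infty\le2\}$ to obtain $\hat s$.

Projection onto a convex set is a contraction, so the population minimizer in the latter regression is within $|\tilde\psi-\psi|$ of $s^o$. Thus, with probability at least $7/8$,
$$\|\hat\rho-\mathbb S[\pi]\|_2\le CB\sqrt{D/n},\qquad\|\hat s-s^o\|_2\le C\sqrt{D/n}.$$

On the third part, put $\hat\psi=\mathbb E_n[(\pi-\hat\rho)(Y-\hat s)]/\mathbb E_n[(\pi-\hat\rho)A]$. Condition on the first two parts, and suppose that the last display holds. The denominator has mean $\kappa+O(B\sqrt{D/n})$ and variance $O(1/n)$. The numerator of $\hat\psi-\psi$ has variance $O(1/n)$ and mean
$$\mathbb E[(\mathbb S[\pi]-\hat\rho)(s^o-\hat s)]=O(BD/n).$$
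Chebyshev's inequality finishes the proof. ∎

### C.2 Proof of Theorem 2

Let $\mathcal S'$, on the table $\mathcal Z'$, be the space that defines $\chi'$. We place three disjoint copies $\{(z,h):z\in\mathcal Z'\}$, $h=0,1,2$, in $\mathcal Z$. If $m\ge6$, we add $h\lfloor m/3\rfloor$ to each coordinate. If $m=2$, we append $(v_1,v_2)=(1,0),(0,1),(0,0)$, respectively. Two properties hold.

- **(E)** Any $s'\in\mathcal S'$ on one copy, with zero on the other two, extends to an element of $\mathcal S$. In the first case, extend each $k$-variate component by zero. In the second, multiply $s'$ by $v_1$, $v_2$ or $1-v_1-v_2$.
- **(R)** If $s\in\mathcal S$, then $s(\cdot,h)-s(\cdot,2)\in\mathcal S'$ for $h=0,1$.

Choose a circuit $b$ of $\mathcal S'$ and a cell $z^*$ with $\|b\|_1=1$ and $|b(z^*)|=\delta:=1/\chi'\le1/2$. Let $\beta_0=1/4$ and $\beta_1=-1/4$. On copy $h\in\{0,1\}$, put $\pi=\operatorname{sgn}b$ and $y=\beta_h\pi$. Put $\pi=y=0$ elsewhere. For $h=0,1$, let
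$$p_h(z,i)=\frac{|b(z)|}{3-\delta}\quad(i=0,1,2),\qquad\text{except that }p_h(z^*,1-h)=0.$$

The function $y-\beta_h\pi$ vanishes on copies $h$ and $2$. Since $b$ is a circuit, $\operatorname{supp}b\setminus\{z^*\}$ supports no nonzero contrast. By (F1) and (E), $y-\beta_h\pi\in\mathcal S$ almost surely under $p_h$.

By (R), the vector equal to $b$ on copy $h$ and $-b$ on copy 2 is a contrast. Thus (F3) gives
$$\mathbb E[r^2]\ge\frac1{2(3-\delta)}\ge\frac16.\tag{C.1}$$
Lemma A.1 now supplies the two laws. They have the same conditional law of $(A,Y)$ given $Z$. Their designs are at total variation distance $\delta/(3-\delta)\le2\delta/5$, which proves (a).

For (b), let $f\in\mathbb R^{\mathcal Z}$ with $\|f\|_\infty\le1$. By (F2) and (E), the restriction of $p_h(f-\mathbb S[f])$ to each copy is a contrast of $\mathcal S'$. It is therefore a multiple of $b$, and it vanishes on copy $1-h$. On each of the other two copies, $|f-\mathbb S[f]|$ is almost surely constant. These copies have mass at least $1/3$ each, so $|f-\mathbb S[f]|\le\sqrt3$ almost surely. Apply this to $\pi$, $\mathbb E[A\mid Z]$ and $\mathbb E[Y\mid Z]$.

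For (c), the same argument shows that, on copy 0, $r=0$ under $p_1$ and $r=\lambda\operatorname{sgn}b$ under $p_0$ for some $\lambda$. Under $p_0$, we have $\mathbb E[r^2]=\mathbb E[r\pi]=\lambda/(3-\delta)$, so $\lambda\ge1/2$ by (C.1).

The two designs agree on copy 0 without $z^*$, a set of mass $(1-\delta)/(3-\delta)\ge1/5$. On this set, the two projections are at $L_2$ distance at least $1/(2\sqrt5)>1/5$. No estimate is within $1/10$ of both. By (a), the two error probabilities sum to at least $3/5$. ∎

### C.3 Proof of Theorem 3

We first show that $R_n^+(B)\ge c/\sqrt n$ for all $n$. Take a circuit $b$, and set $\pi=\operatorname{sgn}b$ and $p=|b|/\|b\|_1$. Then $0$ is a version of $\mathbb S[\pi]$. Lemma A.3 gives a positive design with $\|r\|_\infty\le2$ and $\mathbb E[r^2]\ge1/2$. Apply Lemma A.1 with $y=\beta\pi$ and $\beta=\pm c/\sqrt n$. The Kullback–Leibler divergence between the samples is $O(c^2)$, so (F4) applies for small $c$.

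Next take $t=\lceil\log_4m^k\rceil$. Then $4^t\ge K$ and $Q\asymp n\log^2m/D\gtrsim\log^2m$. The restrictions on $n$ ensure that $M_0=\max\{\sqrt Q,C_1Q/B\}\le M_{\max}$. By (A.2) and Lemma A.5,
$$R_n^+(B)\ge c\min\{Q^{-1/2},\,B/Q\},$$
which is the remaining term.

All these laws have $y=\beta\pi+s$ with $s\in\mathcal S$ and $\|s\|_\infty\le1$. Therefore $\mathbb S[A]=1/2+\mathbb S[\pi]/4$ and $\mathbb S[Y]=1/2+(\beta\,\mathbb S[\pi]+s)/4$ are bounded by $B$. ∎

### C.4 Proof of Theorem 4

*Part (a).* Let $t=\lfloor c_1\sqrt{m^3/n}\rfloor$ for a small constant $c_1\le1/4$. If $t=0$, use the first paragraph of Section C.3.

Otherwise $t\le c_1\log m$, so $4^t\le K$ for large $m$. Moreover $\sqrt Q\asymp c_1m$, with implied constants free of $c_1$. Hence $\sqrt Q\le M_{\max}$ for small $c_1$. By (A.2) and Lemma A.5,
$$R_n^+(\infty)\ge\frac{c\,2^t}{\sqrt{KQ}}\ge\frac{c\,2^t}{\sqrt{n(2t+1)}},$$
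which implies (a).

*Part (b).* Since $R_n$ is nonincreasing, we may take $n=\lfloor cm^3/\log^2m\rfloor$. Let $t=\lceil\log_4m\rceil$ and let $L$ be maximal. Then $M\asymp m$, and $Q\le M^2$ for small $c$.

Label the original chain and tree by 0. Add a copy, labelled 1, whose leaves are the vertices $(i,0,1)$, and copy the values $j_e$ to it. There are at most $c_0m$ edges in total. Let $\pi_e=1$ on both chains, let $y_e=\beta_h$ on chain $h$, and let both vanish elsewhere. Here $\beta_0=-\beta_1=1/4$.

Give each open layer edge mass $1/(8n)$. The remaining mass is at least $3/4$; spread it over the fixed edges in proportion to $w_ej_e$. Under hypothesis $h$, draw the bit strings of the ladders independently and uniformly among those of parity $h$.

Under hypothesis $h$, the tracks from tree $h$ reach the sinks, and $y-\beta_h\pi$ vanishes on this open component. The other open component is a tree whose only half-edge is its source. Thus the equations $\ell_e(\phi)=w_e(y_e-\beta_h\pi_e)$ on open edges can be solved successively from the sources. Assigning the values $\ell_e(\phi)/w_e$ to closed edges and using Lemma A.2(ii), we obtain $y-\beta_h\pi\in\mathcal S$ almost surely.

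Let $b$ be the contrast given by the flow through chain $h$. For large $m$,
$$\langle b,\pi\rangle=M-O(\log m)\ge0.9M,\qquad\sum_z\frac{b(z)^2}{p(z)}\le\frac83M^2+Q\le\frac{11}3M^2.$$
By (F3), $\mathbb E[r^2]\ge1/6$, so Lemma A.1 applies.

An observation falls in a given layer with probability $1/(4n)$, whatever the bits. The probability that some ladder has all its layers visited is therefore at most $Kn^T(4n)^{-T}\le1/4$. Outside this event, the bits of the visited layers are independent and uniform under both hypotheses. The two mixtures are thus within total variation distance $1/4$, and (F4) gives (b).

*Part (c).* The lower bound follows from (a) at $n=\lfloor cm^3\rfloor$ with $c$ small. The upper bound follows from Theorem 1(a) and Proposition 2(a). ∎

## D Proof of Lemmas

### D.1 Proof of Lemma A.1

Let $Z\sim p$, and let $U,V$ be uniform on $[0,1]$, with all three independent. Define
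$$A=I\{U\le1/2+\pi(Z)/4\},\qquad Y(a)=I\{V\le1/2+y(Z)/4+\beta(a-A)\}.$$
In the second formula, $A$ stands for the displayed function of $(U,Z)$. All thresholds lie in $[0,1]$, and the observed law is as claimed.

We have $\mathbb E[Y(1)-Y(0)\mid U,Z]=\beta$, which gives the ATE and the covariance condition. Also, $\mathbb E[Y(0)\mid Z]=(1-\beta)/2+(y-\beta\pi)/4\in\mathcal S$ almost surely. Finally, $\kappa=\mathbb E[r^2]/4\ge1/24$. ∎

### D.2 Proof of Lemma A.2

We assign a cell $x^v$ to each vertex and arrange that
$$\langle b_e,s\rangle=\ell_e\big((s(x^v))_v\big)\quad\text{for all }s\in\mathcal S.\tag{D.1}$$
This implies (i). Write $\delta_z$ for the indicator of a cell. A source at $v$ receives $b_e=\delta_{x^v}$, and a sink receives $b_e=-\delta_{x^v}$. Coordinates that are not displayed are set to zero.

*The case $k=1$.* Give each vertex $v$ its own level, and put $x^v=(v,0,0)$. Give each full edge $e=(u,v)$ its own nonzero level. For gains 1 and 2, respectively, put
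$$b_e=\delta_{(v,e,0)}-\delta_{(u,e,0)},\qquad b_e=\delta_{(v,e,e)}-\delta_{(u,e,0)}-\delta_{(u,0,e)}.$$
The third coordinate is omitted when $d=2$. Then (D.1) holds.

For (ii), take $s=\sum_i\theta_i(z_i)$ with $\theta_1(v)=\phi_v$ and $\theta_2(e)=f(u,e,0)-\phi_u$. For edges of gain 2, also set $\theta_3(e)=f(u,0,e)-\phi_u$. Set all other values to zero.

*The case $k\ge2$: a template.* We use only the first $k+1$ coordinates. On these, a contrast is a table whose sums along all axis-parallel lines vanish. Consider the following known $3\times3\times3$ contrast (see Sturmfels, 1996), displayed by its slices $z_3=0,1,2$:
$$\begin{pmatrix}2&-1&-1\\-1&1&0\\-1&0&1\end{pmatrix},\qquad\begin{pmatrix}-1&1&0\\0&-1&1\\1&0&-1\end{pmatrix},\qquad\begin{pmatrix}-1&0&1\\1&0&-1\\0&0&0\end{pmatrix}.$$
It is a circuit. Indeed, the last two slices are supported on cycles, so each is determined up to scale. The line $(1,2,\cdot)$ ties the two scales together, and the remaining lines determine the first slice.

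Multiplying by $(-1)^{z_4+\dots+z_{k+1}}$ gives a circuit $b^\circ$ on $\mathcal T=\{0,1,2\}^3\times\{0,1\}^{k-2}$. Let $x=(0,0,0,0,\dots,0)$ for gain $g=2$, and $x=(0,0,2,0,\dots,0)$ for gain $g=1$. Let $x'$ be whichever of $(1,1,1,1,\dots,1)$ and $(1,2,1,1,\dots,1)$ carries the sign opposite to $b^\circ(x)$. After changing the sign of $b^\circ$ if necessary, $b^\circ(x)=g$ and $b^\circ(x')=-1$. The cells $x$ and $x'$ differ in every coordinate.

*Gluing.* For the moment, allow arbitrarily many levels, called symbols. Give each vertex a cell $x^v$ made of $k+1$ new symbols. Give each full edge $e=(u,v)$ a copy $\mathcal T_e$ of $\mathcal T$ in which $x=x^u$, $x'=x^v$, and all other symbols are new. Let $b_e$ be the copy of $b^\circ$ with its entries at $x$ and $x'$ deleted. Then (D.1) holds.

A *face* is a cell of some $\mathcal T_e$ with one coordinate omitted. The graph is simple, so two copies share at most one cell $x^v$ and the faces of that cell.

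Let $f$ and $\phi$ be as in (ii). The values $f$ on $H_e$, $\phi_u$ at $x$, and $\phi_v$ at $x'$ are orthogonal to $b^\circ$. By (F1), they are interpolated on $\mathcal T_e$ by a sum $\sum_{i=1}^{k+1}\theta_i$, where $\theta_i$ does not depend on $z_i$.

For $i\ge2$, the indicator $I\{z_l=x_l\text{ for all }l\notin\{1,i\}\}$ depends on neither $z_1$ nor $z_i$. It equals 1 at $x$ and, since $k\ge2$, equals 0 at $x'$. Move multiples of this indicator, and of its analogue for $x'$, from $\theta_i$ to $\theta_1$. We may thus assume that $\theta_i(x)=\theta_i(x')=0$ for $i\ge2$, that $\theta_1(x)=\phi_u$, and that $\theta_1(x')=\phi_v$.

The coefficients from different copies now agree on shared faces. Each step can be performed by a fixed linear map, so they are bounded by $C(\|\phi\|_\infty+\|f\|_\infty)$.

*Relabelling.* Map the symbols independently and uniformly to $\{0,\dots,m-1\}$. For two distinct faces omitting the same coordinate, consider the bad event that their images coincide. Its probability is at most $1/m$, and it equals $m^{-k}$ if the faces share no symbol.

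Each symbol lies in $O(1)$ faces, and there are $O(c_0m^k)$ faces in total. Hence the bad events sharing a symbol with a given bad event, including that event, have total probability $O(1/m+c_0)$. The Lovász local lemma states that all bad events can be avoided if each such total is at most $1/4$. This holds for small $c_0$ and large $m$.

Distinct faces, and therefore distinct cells, now have distinct images. Define $s$ by placing the coefficients above on the images of the faces, with zero on all other faces. Then $s$ takes the required values. Each of its values is a sum of $k+1$ coefficients, which proves (ii). Property (iii) holds by construction. ∎

### D.3 Proof of Lemma A.3

Put $\Lambda=\log(2|\mathcal Z|)$. For $\tau>0$, let $\rho_\tau$ minimize
$$\sum_zp(z)(\pi-s)(z)^2+\tau\sum_z\cosh\{\Lambda(\pi-s)(z)\}$$
over $s\in\mathcal S$, and let $r_\tau=\pi-\rho_\tau$. Since $\rho$ minimizes the first sum, the second sum is no larger at $\rho_\tau$ than at $\rho$. Hence $\|r_\tau\|_\infty\le\|\pi-\rho\|_\infty+1$.

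Let $u_\tau=\Lambda\sinh(\Lambda r_\tau)/(2r_\tau)$, extended by continuity where $r_\tau=0$. This function is positive and bounded uniformly in $\tau$. The first-order condition says that $(p+\tau u_\tau)r_\tau$ is a contrast. By (F2), $r_\tau$ is the residual under $p_\tau\propto p+\tau u_\tau$. Finally, $p_\tau\to p$ as $\tau\to0$, and $\sum_zp\,r_\tau^2\ge\mathbb E_p[r^2]$. ∎

### D.4 Proof of Lemma A.4

The claim is trivial if $\binom{d'}{k'}\le2d'^4$, so assume otherwise. For $0\le d_0\le d'$, let $k_0=\lfloor(d_0+1)(k'+1)/(d'+2)\rfloor$. This is a mode of the hypergeometric distribution, so
$$\binom{d_0}{k_0}\binom{d'-d_0}{k'-k_0}\ge\frac1{d'+1}\binom{d'}{k'}.$$
When $d_0$ increases by one, $k_0$ increases by zero or one, and $\binom{d_0}{k_0}$ grows by a factor of at most $d'$. Hence some $d_0$ satisfies $d'^2\le\binom{d_0}{k_0}\le d'^3$. For this choice,
$$N:=\binom{d'-d_0}{k'-k_0}\ge\frac1{2d'^4}\binom{d'}{k'}>1.$$

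List the $(k'-k_0)$-subsets $U_1,\dots,U_N$ of the first $d'-d_0$ elements so that each symmetric difference $U_i\triangle U_{i+1}$ is a pair. The revolving-door order has this property (Nijenhuis and Wilf, 1978). Label the possible pairs by distinct $k_0$-subsets of the last $d_0$ elements, and let $G_i$ be the label of $U_i\triangle U_{i+1}$. Since $U_{i+2}\ne U_i$, we have $G_i\ne G_{i+1}$. The sequence
$$U_1\cup G_1,\quad U_2\cup G_1,\quad U_2\cup G_2,\quad U_3\cup G_2,\quad\dots,\quad U_N\cup G_{N-1}$$
therefore has $2(N-1)\ge N$ distinct terms.

A term contained in $U_{i+1}\cup G_i\cup G_{i+1}$ has first part $U_{i+1}$, so it is one of the two terms forming that union. A term contained in $U_i\cup U_{i+1}\cup G_i$ has label $G_i$. Its first part therefore contains exactly one element of $U_i\triangle U_{i+1}$, and must be $U_i$ or $U_{i+1}$. ∎

### D.5 Proof of Lemma A.5

Draw the bit strings of the ladders independently and uniformly among those of even parity. Let $\pi_e=1$ on fixed edges and $\pi_e=0$ on layers, so that $\pi$ does not depend on the bits.

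Give each open layer edge mass $\mu_e=1/(8n)$, for a total of $\nu=KT/(4n)\le1/4$. Give each fixed edge mass $\mu_e=(1-\nu)w_ej_e/M$. Let $p$ be the lifted design.

*Step 1: extension.* Let $f$ be a function on open edges that equals a constant $f_0$ on fixed edges. Suppose that, for every live track,
$$Mf_0+w\sum_{e\in\text{track}}f_e=0.\tag{D.2}$$
Solve $\ell_e(\phi)=w_ef_e$ successively, starting from the source and from the value zero at the start of each dead track. The equation at each sink is exactly (D.2).

Let $F$ be the maximum of $\sum_e|f_e|$ over all tracks. Then $\|\phi\|_\infty\le M|f_0|+wF\le2wF$. Set $f_e=\ell_e(\phi)/w_e$ on closed edges. By Lemma A.2(ii), the lift of $f$ agrees on $\operatorname{supp}p$ with some $s\in\mathcal S$ satisfying $\|s\|_\infty\le CF$.

*Step 2: the projection of $\pi$.* Put $\lambda=\{(1-\nu)^{-1}+Q/M^2\}^{-1}\in[3/7,1]$. Let $q_e=\lambda/(1-\nu)$ on fixed edges, $q_e=\lambda Q/(wTM)$ on live tracks, and $q_e=0$ on dead tracks. Then $\mu_eq_e/w_e=\lambda j_e/M$. By (A.1) and Lemma A.2(i), $p\,q$ is a contrast.

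The function $f=\pi-q$ has $f_0=\lambda Q/M^2$ and satisfies (D.2). Step 1 and (F2) give a version $\rho$ of $\mathbb S[\pi]$ with $\|\rho\|_\infty\le CQ/M$. This is at most $B/3$ when $C_1$ is large. Also, $\mathbb E[r^2]=\mathbb E[q\pi]=\lambda$.

By Lemma A.3, there are positive designs arbitrarily close to $p$ with $\mathbb E[r^2]\ge1/6$ and $\|r\|_\infty\le2+B/3\le B$.

*Step 3: the outcome.* Let $\eta=\eta_0\min\{1,2^t/\sqrt K\}$ for a small constant $\eta_0\le1/4$. For $\sigma=\pm1$, put $\beta=\sigma w\eta/M$. In the middle layer $t+1$ of each ladder, let $y_e=\sigma\eta$ on the live edge and $y_e=-\sigma\eta$ on the dead edge. Let $y_e=0$ on all other open edges.

The function $y-\beta\pi$ satisfies (D.2). It therefore agrees on $\operatorname{supp}p$ with some $s\in\mathcal S$ satisfying $\|s\|_\infty\le C\eta$. Extend $y$ to all cells as $\beta\pi+s$. For small $\eta_0$, we have $|\beta|\le1/4$ and $\|s\|_\infty\le1/2$. Under any of the positive designs from Step 2, Lemma A.1 gives a law in $\mathcal P^+(\pi,B)$ with ATE $\beta$.

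*Step 4: indistinguishability.* We first compare the two mixtures under the designs $p$. The joint law of the instruments and treatments does not depend on $\sigma$. Given these variables, the bit strings remain independent across ladders. Each is uniform subject to even parity and to the bits revealed by its visited layers.

The open middle edge leaving $(i,t,h)$ has
$$y_e=\sigma\eta(-1)^{h\oplus\zeta_i},\qquad\zeta_i=\omega_{i1}\oplus\dots\oplus\omega_{it}.$$
Call ladder $i$ *exposed* if all of its first $t$ layers, or all of its last $t$ layers, are visited. If it is not exposed, flipping one unvisited bit on each side preserves parity and flips $\zeta_i$. Thus $\zeta_i$ is conditionally uniform, and the conditional law of the outcomes in this ladder does not depend on $\sigma$.

Let $N_i$ be the number of observations in the middle layer of ladder $i$. The Kullback–Leibler divergence between Bernoulli laws with means $1/2\pm\eta/4$ is at most $4\eta^2/3$. By convexity, an exposed ladder contributes at most $4N_i\eta^2/3$.

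Each observation falls in a given layer with probability $1/(4n)$. Counting ordered choices of $t+1$ distinct observations gives
$$\mathbb E[N_i\,I\{i\text{ is exposed}\}]\le2n^{t+1}(4n)^{-(t+1)}=\tfrac12\,4^{-t}.$$
The divergence between the two mixtures is therefore at most $\tfrac23K4^{-t}\eta^2\le\eta_0^2$. By Pinsker's inequality, their total variation distance is at most $1/4$.

There are finitely many bit strings. We may therefore choose the positive designs so close to $p$ that this distance stays below $1/2$. Fact (F4) gives $R_n^+(B)\ge w\eta/M$. ∎
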